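# Perturbed smooth optimization beyond the critical dimension: sharp bounds for Gaussian perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimizer of a linearly perturbed convex function follows the Newton correction when the third derivative, multiplied by the Euclidean length of that correction, is small. For a Gaussian perturbation, this restricts the dimension. We ask whether it suffices that the third derivative be small in the direction of the perturbation. It does not, but the only obstruction is deterministic. After adding a suitable non-random linear term, the expansion holds in every dimension and every norm, up to the sharp threshold $1/4$ and with sharp constants. Under a weaker, pointwise condition, a non-random quadratic term is also needed. The two terms then give an expansion for a local minimizer, and the dimension $p$ enters only through $\log\log p$. For cubic polynomials, the condition is also necessary.

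*AMS Subject Classification:* Primary 90C31, 60E15. Secondary 62F10.

## 1 Introduction

Let $f$ be a smooth convex function on an open convex set $\Upsilon\subseteq\mathbb R^p$, with minimizer $\upsilon^*$ and Hessian $F=\nabla^2f(\upsilon^*)$. Spokoiny (2025a) proved that adding $\langle A,\upsilon\rangle$ to $f$ moves the minimizer by $-F^{-1}A$, up to a relative error of order
$$\rho=\tau_3\|F^{-1/2}A\|,$$
provided that $\rho\le3/8$. Here $\tau_3$ bounds the third derivative in the metric $F$. Scalar examples show that his constants are sharp.

The quantity $\rho$ bounds the change of the Hessian along the worst step of a given length. A random step in high dimension is usually far from the worst one. This suggests the question studied here: *for Gaussian $A$, is it enough that the third derivative be small in the direction of the Newton correction?*

**Motivation 1: The critical dimension.** In statistical models with a linear stochastic term, $A$ is the score, $\|F^{-1/2}A\|^2\asymp p$, and $\tau_3\asymp n^{-1/2}$ for a sample of size $n$. Smallness of $\rho$ then means $p\ll n$. The Hessian may nevertheless be almost constant along a typical Newton correction when $p$ is much larger than $n$.

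**Motivation 2: Other losses.** One often needs the error in a single coordinate, in the sup-norm, or in a matrix norm. A Euclidean bound on the remainder can exceed the leading term in these norms even when $\rho$ is small.

Several earlier results are close to this question. Third-order conditions with two norms go back to Bach (2010). Spokoiny (2025b) uses such conditions to derive deterministic sup-norm expansions for a diagonally dominant Hessian. Rubinstein and Hopkins (2025) bound the error of the Newton step from the behavior of the Hessian along and near that step. For regression and ranking models, leave-one-out arguments give coordinatewise results; see El Karoui (2013) and Gao et al. (2023). Lei et al. (2018) combine them with the second-order Poincaré inequality of Chatterjee (2009), for uniformly strongly convex losses. The results below need no coordinate or additive structure and no global lower bound on the Hessian.

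Shifting the score to remove a bias is the idea of Firth (1993). Treating a Gaussian remainder as a bias plus a concentrated term is central to Koltchinskii and Zhilova (2021). Restoring solvability by deterministic counterterms is familiar from singular stochastic PDEs; see Da Prato and Debussche (2003) and Hairer (2014). Our probabilistic tools are a decomposition lemma of Song (2026) and a local version of the Maurey–Pisier rotation argument (Pisier, 1986).

**Contribution of the paper.** For this summary, let $\upsilon^*=0$, $F=I$, and $A\sim\mathcal N(0,I)$. Write $\nabla^3f(\upsilon)[w]$ for the derivative of the Hessian in direction $w$.

Suppose first that $\sup_\upsilon\|\nabla^3f(\upsilon)[A]\|\le\lambda\le1/4$ with high probability. Then there is a deterministic vector $c$ such that $f+\langle A+c,\cdot\rangle$ has a minimizer $\upsilon^\circ$ on an event $\mathcal E$ of high probability. For **every** norm $\|\cdot\|_\circ$,
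$$\mathbb E\,\|\upsilon^\circ+A\|_\circ\mathbf 1_{\mathcal E}\le(\ell-1)\,\mathbb E\|A\|_\circ,\qquad \ell=\frac{2}{1+\sqrt{1-4\lambda}};$$
see Theorem 3.2. Neither $p$ nor $\rho$ enters. For even $f$ one can take $c=0$, but in general $c$ cannot be dropped. The threshold $1/4$ and the factor $\ell$ are optimal by Theorem 3.3. The corresponding factor in Spokoiny (2025a) is $2/(1+\sqrt{1-2\rho})$, so $\rho$ is replaced by exactly $2\lambda$.

Next, move the supremum outside the expectation and assume only that
$$\lambda_0=\sup_\upsilon\mathbb E\|\nabla^3f(\upsilon)[A]\|$$
is small. A linear term no longer suffices. Theorem 4.1 shows that a linear and a quadratic term do, for a local minimizer, when $\lambda_0\sqrt{1+\log\log(3p)}$ is small. It also covers every function whose Hessian is $n^{-1/2}$-Lipschitz in the Frobenius norm, provided that $\log p\ll n$. Theorem 4.2 gives a converse for cubic polynomials, which shows that this range of $p$ cannot be enlarged.

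**Organization of the paper.** Section 2 states the smoothness conditions. Section 3 treats the linear counterterm and its sharpness. Section 4 treats the quadratic counterterm and the converse. Three auxiliary lemmas are proved in the appendix.

## 2 Smoothness in the direction of the noise

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_{\mathrm{Fr}}$ the Frobenius norm, and $\|\cdot\|_\circ$ an arbitrary seminorm. The vectors $Z,Z'$ are independent standard Gaussians in $\mathbb R^p$. All objective functions are of class $C^3$.

As in Spokoiny (2025a), fix a positive definite matrix $D$ with $D^2\le\varkappa^2F$, and put
$$\xi=F^{-1}DZ .$$
This has the law of the Newton correction for a perturbation with covariance $D^2$. Let $\mathcal U$ be a closed convex set with $0\in\mathcal U$ and $\upsilon^*+\mathcal U\subset\Upsilon$.

**$(\mathcal H)$** *For some $\omega<1$ and all $u\in\mathcal U$,*
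$$\varkappa^2\,\big\|D^{-1}\{\nabla^2f(\upsilon^*+u)-F\}D^{-1}\big\|\le\omega .$$

**$(\mathcal T_3^N)$** *For some seminorm $N$, all $u\in\mathcal U$, and all $w\in\mathbb R^p$,*
$$\big\|D^{-1}\,\nabla^3f(\upsilon^*+u)[w]\,D^{-1}\big\|\le N(w).$$

Condition $(\mathcal T_3^*)$ of Spokoiny (2025a) is the case of an ellipsoid $\mathcal U$ and $N(w)=\tau_3\|Dw\|$. Integration along a segment shows that $(\mathcal T_3^N)$ implies
$$\big\|D^{-1}\{\nabla^2f(\upsilon^*+u)-F\}D^{-1}\big\|\le N(u),\qquad u\in\mathcal U. \tag{2.1}$$

**Example 2.1.** Let $f(\upsilon)=\sum_{i\le n}\phi_i(\langle x_i,\upsilon\rangle)$ with $|\phi_i'''|\le\tau$, and let $D^2=\sum_i x_ix_i^\top$. Then $(\mathcal T_3^N)$ holds with $N(w)=\tau\max_i|\langle x_i,w\rangle|$, and
$$\mathbb EN(\xi)\le\varkappa^2\tau\max_i\|D^{-1}x_i\|\sqrt{2\log(2n)} .$$

**Example 2.2.** Let $\upsilon$ range over any $p$-dimensional space of symmetric $d\times d$ matrices, and let $f(\upsilon)=n\{\operatorname{tr}\upsilon-\log\det(I+\upsilon)\}$. Then $\upsilon^*=0$ and $F=nI$ for the Frobenius inner product. Take $D^2=F$. Condition $(\mathcal T_3^N)$ holds on $\{\|u\|_{\mathrm{op}}\le1/2\}$ with $N(w)=16\|w\|_{\mathrm{op}}$. Since $\xi$ is a projection of a Gaussian Wigner matrix, $\mathbb EN(\xi)\lesssim\sqrt{d/n}$. In contrast, $\rho$ can be of order $d/\sqrt n$.

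The last condition is pointwise. We state it in standardized coordinates.

**$(\mathcal T_3^0)$** *The function $f$ is defined on $\mathbb R^p$, and for some $\lambda_0,\sigma>0$ and all $\upsilon,w$,*
$$\mathbb E\|\nabla^3f(\upsilon)[Z]\|\le\lambda_0,\qquad\|\nabla^3f(\upsilon)[w]\|_{\mathrm{Fr}}\le\sigma\|w\|.$$

The second inequality is a fixed-metric form of the strong self-concordance of Laddha et al. (2020). Each inequality implies a version of the other.

**Lemma 2.1.** *The smallest constants in $(\mathcal T_3^0)$ satisfy $\sqrt{2/\pi}\,\sigma\le\lambda_0\le\sigma\sqrt{2\log(2p)}$.*

*Proof.* Let $T=\nabla^3f(\upsilon)$ and $\|w\|=1$. Symmetry gives $T[Z]w=T[w]Z$. Hence
$$\mathbb E\|T[Z]\|\ge\mathbb E\|T[w]Z\|\ge\sqrt{2/\pi}\,\|T[w]\|_{\mathrm{Fr}} .$$
The last step is Jensen's inequality for the absolute values of the coordinates of $Z$ in an eigenbasis of $T[w]$.

Also, $w^\top\sum_iT[e_i]^2\,w=\|T[w]\|^2_{\mathrm{Fr}}$. The upper bound therefore follows from the matrix Gaussian series inequality $\mathbb E\|\sum_iZ_iT_i\|\le\{2\log(2p)\|\sum_iT_i^2\|\}^{1/2}$ for symmetric $T_i$ (Tropp, 2015). ∎

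## 3 A linear counterterm

Let $A$ be Gaussian. For a deterministic vector $c$, consider
$$g_c(\upsilon)=f(\upsilon)+\langle A+c,\upsilon\rangle .$$
Let $\mathcal E_c$ be the event that $g_c$ attains its minimum over $\Upsilon$ at a point $\upsilon^\circ\in\upsilon^*+\mathcal U$. For quadratic $f$, the displacement $\upsilon^\circ-\upsilon^*$ equals $-F^{-1}A$ plus a deterministic shift. We show that this description is stable.

### 3.1 Localization in a convex set

**Theorem 3.1.** *Let*

- *$f$ be convex with minimizer $\upsilon^*$, and $D^2\le\varkappa^2F$;*
- *$A\sim\mathcal N(0,V^2)$ with $V^2\le D^2$;*
- *$f$ satisfy $(\mathcal H)$, and $\ell=1/(1-\omega)$.*

*Then there is a bijection $m:\mathbb R^p\to\mathbb R^p$ such that, for every $c$,*
$$\mathbb P(\mathcal E_c)\ge1-2\,\mathbb P\big(m(c)+\ell\xi\notin\mathcal U\big). \tag{3.1}$$
*On $\mathcal E_c$ the minimizer is unique. For every closed convex set $B$ and every seminorm, the remainder $r=\upsilon^\circ-\upsilon^*-m(c)+F^{-1}A$ satisfies*
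$$\mathbb P(\mathcal E_c,\ r\notin B)\le2\,\mathbb P\big((\ell-1)\xi\notin B\big),\qquad
\mathbb E\|r\|_\circ\mathbf 1_{\mathcal E_c}\le(\ell-1)\,\mathbb E\|\xi\|_\circ . \tag{3.2}$$
*If $\mathcal U=-\mathcal U$ and $f$ is even about $\upsilon^*$, one can arrange $m(0)=0$.*

*Proof.* Put $L=F^{-1}D$. On the convex set $L^{-1}\mathcal U$, define
$$\Psi(w)=D^{-1}\nabla f(\upsilon^*+Lw)-w .$$
Its Jacobian is $D^{-1}(\nabla^2f-F)D^{-1}\cdot DF^{-1}D$, which has norm at most $\omega$. By Kirszbraun's theorem, $\Psi$ extends to an $\omega$-Lipschitz map of $\mathbb R^p$. In the even case, replace the extension by its odd part, which is again such an extension.

Let $J$ be the inverse of $w\mapsto w+\Psi(w)$, given by Lemma A.2. Define
$$X=-D^{-1}A,\qquad u=LJ(X-D^{-1}c),\qquad m(c)=\mathbb Eu .$$
By the same lemma, $m$ is a bijection. If $\Psi$ is odd, then so is $J$, and $m(0)=0$.

For $Lw\in\mathcal U$, the equation $\nabla g_c(\upsilon^*+Lw)=0$ reads $w+\Psi(w)=X-D^{-1}c$. Since $g_c$ is convex, it follows that $\mathcal E_c=\{u\in\mathcal U\}$ and that $\upsilon^\circ=\upsilon^*+u$ on this event. The Hessian at $\upsilon^\circ$ is at least $(1-\omega)F$, so the minimizer is unique.

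The vector $X$ is the image of a standard Gaussian vector under a linear contraction, and $J$ is $\ell$-Lipschitz. Lemma A.1 applied to $J(X-D^{-1}c)$ gives (3.1). Finally,
$$u+F^{-1}A=L\{J(X-D^{-1}c)-X\}$$
has mean $m(c)$, and the expression in braces is $(\ell-1)$-Lipschitz in $X$. Lemma A.1 gives (3.2). ∎

**Remark 3.1.** Apart from the symmetry statement, the proof uses only that $D^{-1}A$ is a centered 1-Lipschitz image of a standard Gaussian vector. The choice $c=0$ also adds to Spokoiny (2025a) within his range of validity. For Gaussian $A$, his remainder is a deterministic vector plus a term that is small relative to $\xi$ in every norm.

### 3.2 Expansions under third-order smoothness

**Theorem 3.2.** *Let*

- *$f$ be convex with minimizer $\upsilon^*$, and $D^2\le\varkappa^2F$;*
- *$A\sim\mathcal N(0,V^2)$ with $V^2\le D^2$;*
- *$f$ satisfy $(\mathcal T_3^N)$ on $\mathcal U$;*
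- *$q>0$ be such that $\lambda=\varkappa^2q\le1/4$.*

*Define*
$$\ell=\frac{2}{1+\sqrt{1-4\lambda}}\in[1,2],\qquad\alpha=\mathbb P\big(N(\xi)>q\ \text{ or }\ \ell\xi\notin\mathcal U\big).$$
*Then there are a deterministic $c$ and an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-2\alpha$ on which $g_c$ has a unique minimizer $\upsilon^\circ$ and*
$$N(\upsilon^\circ-\upsilon^*)\le\ell q, \tag{3.3}$$
$$\Big|2g_c(\upsilon^\circ)-2g_c(\upsilon^*)+\|F^{1/2}(\upsilon^\circ-\upsilon^*)\|^2\Big|\le\tfrac23\lambda\ell\,\|F^{1/2}(\upsilon^\circ-\upsilon^*)\|^2 . \tag{3.4}$$
*Moreover, for every seminorm,*
$$\mathbb E\|\upsilon^\circ-\upsilon^*+F^{-1}A\|_\circ\mathbf 1_{\mathcal E}\le(\ell-1)\,\mathbb E\|\xi\|_\circ\le4\lambda\,\mathbb E\|\xi\|_\circ . \tag{3.5}$$
*If $\mathcal U=-\mathcal U$ and $f$ is even about $\upsilon^*$, one can take $c=0$.*

*Proof.* The number $\ell$ solves $\lambda\ell^2=\ell-1$. Hence $\omega=\lambda\ell\le1/2$ satisfies $1/(1-\omega)=\ell$. By (2.1), condition $(\mathcal H)$ holds with this $\omega$ on $\mathcal U\cap\{N\le\ell q\}$. Apply Theorem 3.1 on that set, with $c=m^{-1}(0)$. This gives the probability bound, (3.3), (3.5), and the last statement.

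With $u=\upsilon^\circ-\upsilon^*$, stationarity at $\upsilon^\circ$ yields
$$g_c(\upsilon^*)-g_c(\upsilon^\circ)=\int_0^1t\;u^\top\nabla^2f(\upsilon^*+tu)\,u\,dt .$$
By (2.1), this differs from $\|F^{1/2}u\|^2/2$ by at most $N(u)\|Du\|^2/3$. Together with (3.3), this proves (3.4). ∎

**Remark 3.2 (The counterterm is needed).** Let $\upsilon=(x,y)\in\mathbb R^n\times\mathbb R$, $\tau=2n^{-1/4}$, $A\sim\mathcal N(0,I)$, and
$$f(x,y)=\frac{\|x\|^2+y^2}{2}-\frac{\tau\|x\|^2y}{2\sqrt n}-\frac{\tau y^3}{6},\qquad N(x,y)=\tau|y|+\frac{\tau\|x\|}{\sqrt n}.$$
Condition $(\mathcal T_3^N)$ holds with $D=F=I$, and $f$ is convex on $\Upsilon=\{N<1\}$. Also $N(A)=O_{\mathbb P}(n^{-1/4})$.

A stationary point of $g_0$ in $\Upsilon$ satisfies
$$\Big(1-\frac{\tau y}{\sqrt n}\Big)x=-A_x,\qquad y-\frac{\tau y^2}{2}=\frac{\tau\|x\|^2}{2\sqrt n}-A_y .$$
Since $|\tau y|<1$, the right side of the second equation is $n^{1/4}(1+o_{\mathbb P}(1))$. The left side is at most $n^{1/4}/4$. With probability tending to one, $g_0$ therefore has no minimizer.

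### 3.3 Sharpness

The extremal examples are chains of blocks of rapidly decreasing dimension. Each block lowers the curvature of the next one and is almost unaffected in return.

**Theorem 3.3.** *Let*

- *$\lambda>0$ and $\alpha>0$;*
- *$0<s<\lambda\ell$ if $\lambda\le1/4$, with $\ell$ from Theorem 3.2, and $0<s<1$ if $\lambda>1/4$.*

*Then there are $p$, a norm $N$ on $\mathbb R^p$, and an even smooth convex function $f$ on $\{N<1\}$ with the following properties. It has $\upsilon^*=0$ and $F=I$, and the bound in $(\mathcal T_3^N)$ holds with $D=I$ throughout its domain. For $A\sim\mathcal N(0,I)$,*
$$\mathbb P(N(A)>\lambda)\le\alpha,\qquad\sup_{c}\ \mathbb P\big(g_c\text{ has a stationary point in }\{N\le s\}\big)\le\alpha .$$

Thus no linear counterterm extends Theorem 3.2 past $\lambda=1/4$ or lowers the factor $\ell$ in (3.3). Since $N(\upsilon^\circ+A)\ge N(\upsilon^\circ)-N(A)$, and $\mathbb EN(A)\le\lambda$ in the construction, the factor $\ell-1$ in (3.5) is optimal too.

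*Proof.* For $\lambda\le1/4$, the smaller root of $t(1-t)=\lambda$ is $\lambda\ell$. In both cases we can therefore choose $\mu$ and $\gamma>0$ with
$$\max_{0\le t\le s}t(1-t)+2\gamma\le\mu<\lambda .$$
Fix an integer $K>1/\gamma$, and let the integer $M$ tend to infinity. Split $u=(u_1,\dots,u_K)$ into blocks of dimensions $p_k=M^{4(K+1-k)}$. Put $R_k=\sqrt{p_k}/\mu$, so that $R_k/R_{k-1}=M^{-2}$. Define
$$S(u)=\max_k\frac{\|u_k\|}{R_k},\qquad\theta(v)=\sqrt{\|v\|^2+M^{-2}}-M^{-1},$$
$$f(u)=\frac{\|u\|^2}{2}-\sum_{k=2}^K\theta_{k-1}Q_k,\qquad\theta_k=\theta(u_k/R_k),\quad Q_k=\frac{\|u_k\|^2}{2}.$$
This function is even, and $\nabla^2f(0)=I$.

*Smoothness.* The first three derivatives of $\theta$ have norms at most $1$, $M$, and $6M^2$. Let $S(u)\le1$, $S(w)\le1$, and $\|z\|=1$. By the Leibniz rule, the third derivative of $\theta_{k-1}Q_k$ in the directions $(w,z,z)$ has five terms:
$$\begin{aligned}
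|\nabla\theta_{k-1}[w]\,\nabla^2Q_k[z,z]|&\le\|z_k\|^2, &
2|\nabla\theta_{k-1}[z]\,\nabla^2Q_k[w,z]|&\le2M^{-2},\\
|\nabla^2\theta_{k-1}[z,z]\,\nabla Q_k[w]|&\le M^{-3}, &
2|\nabla^2\theta_{k-1}[w,z]\,\nabla Q_k[z]|&\le2M^{-1},\\
|\nabla^3\theta_{k-1}[w,z,z]\,Q_k|&\le3M^{-2}.
\end{aligned}$$
Summing over $k$ proves $(\mathcal T_3^N)$ with $N=(1+8K/M)S$. By (2.1), $f$ is convex on $\{N<1\}$. Moreover, $N(A)\to\mu<\lambda$ in probability and in mean.

*Stationary points.* Let $\nabla g_c(u)=0$ and $N(u)\le s$. Put $s_k=\|u_k\|/R_k\le s$ and $s_0=\theta_0=Q_{K+1}=0$. The equation in block $k$ is
$$(1-\theta_{k-1})u_k-R_k^{-1}Q_{k+1}\nabla\theta(u_k/R_k)=-(A_k+c_k).$$
Take norms and divide by $R_k$. Since $s_{k-1}-1/M\le\theta_{k-1}<1$ and $Q_{k+1}\le M^{-4}R_k^2$, we obtain
$$(1-s_{k-1})s_k\ge\mu\,\frac{\|A_k+c_k\|}{\sqrt{p_k}}-\frac2M .$$
The noncentral variable $\|A_k+c_k\|$ is stochastically larger than $\|A_k\|$. With probability tending to one uniformly in $c$, the right side is therefore at least $\mu-\gamma$ for all $k$. On this event,
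$$(1-s_{k-1})(s_k-s_{k-1})\ge\mu-\gamma-s_{k-1}(1-s_{k-1})\ge\gamma .$$
Hence $s_K\ge K\gamma>1$, a contradiction. ∎

## 4 A quadratic counterterm

From now on, $\upsilon^*=0$ and $A\sim\mathcal N(0,I)$. For a deterministic vector $c$ and a deterministic symmetric matrix $G$, consider
$$g(\upsilon)=f(\upsilon)+\langle A+c,\upsilon\rangle+\tfrac12\upsilon^\top G\upsilon . \tag{4.1}$$

### 4.1 Expansions under pointwise smoothness

Under $(\mathcal T_3^0)$, the set on which the Hessian is nearly constant need not be convex, and the extension argument of Section 3 is unavailable. We use a fixed-point iteration instead and adjust the counterterms at each step. The iterates are controlled on sets that contain most Gaussian arcs.

**Theorem 4.1.** *Let*

- *$f$ satisfy $(\mathcal T_3^0)$;*
- *$\mathrm x>0$, $K=\lceil\log_2p\rceil+1$, and $t=\mathrm x+2\log(16K)$;*
- *$\omega=26\lambda_0+200\,\sigma\sqrt t\le1/10$.*

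*Then there are deterministic $c$ and $G$, and an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-e^{-\mathrm x}$, on which $g$ from (4.1) has a strict local minimizer $\upsilon^\circ$ satisfying*
$$\|\nabla^2g(\upsilon^\circ)-I\|\le5\omega .$$
*For every seminorm,*
$$\mathbb E\|\upsilon^\circ+A\|_\circ\mathbf 1_{\mathcal E}\le520\,\omega\;\mathbb E\|A\|_\circ . \tag{4.2}$$

Convexity of $f$ is not assumed, and $G$ may be indefinite. If $g$ is convex, $\upsilon^\circ$ is its global minimizer. The numerical constants are not optimized. By Lemma 2.1, for the smallest admissible $\lambda_0$ and $\sigma$,
$$\omega\lesssim\min\Big\{\lambda_0\sqrt{1+\mathrm x+\log\log(3p)},\ \ \sigma\sqrt{\mathrm x+\log(2p)}\Big\}.$$

*Proof.* Write $Z=-A$. We use the notation $\beta(\Omega)$, $\mathcal C(\Omega)$, and $\mathbb E_\Omega$ introduced before Lemma A.3.

*Step 1: The iteration.* We construct maps $u_k:\mathbb R^p\to\mathbb R^p$ and decreasing open sets $\Omega_k$, and write $\mathbb E_k=\mathbb E_{\Omega_k}$. Start from $u_0(z)=z$, $\Omega_0=\mathbb R^p$, and $\delta_0=0$. For $0\le k\le K$, define
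$$H_k=\mathbb E_k\nabla^2f(u_k),\qquad M_k=\nabla^2f(u_k)-H_k,\qquad d_k=\mathbb E_k\|\delta_k\|,$$
$$\eta_k=\|M_k\|+\sigma\big|\,\|\delta_k\|-d_k\big|,\qquad\Omega_{k+1}=\Omega_k\cap\{\eta_k<\omega\},$$
$$u_{k+1}(z)=z-\nabla f(u_k(z))+H_ku_k(z)-c_k,\qquad\delta_{k+1}=u_{k+1}-u_k .$$
The vector $c_k$ is chosen so that $\mathbb E_{k+1}(u_{k+1}-Z)=0$. Differentiation gives
$$\nabla u_{k+1}=I-M_k\nabla u_k . \tag{4.3}$$
By induction, on $\Omega_k$ and for $j\le k$,
$$\|\nabla u_j-I\|\le2\omega,\qquad\|\nabla u_j\|\le2,\qquad\|\nabla\delta_j\|\le2 . \tag{4.4}$$

*Step 2: The sets remain large.* We claim that
$$\beta(\Omega_k)\le4ke^{-t},\qquad k\le K+1 . \tag{4.5}$$
The right side is at most $e^{-\mathrm x}/32$. Thus Lemma A.3 applies at each stage, and the means in Step 1 exist.

Assume (4.5) for some $k\le K$. If $\|B\|\le2$, Lemma A.1 gives $\mathbb E\|\nabla^3f(\upsilon)[BZ]\|\le2\lambda_0$. Lemma A.3(a) and (4.4) therefore imply
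$$\mathbb E_k\eta_k\le26\lambda_0+26\sigma .$$
Also, $\|\nabla\eta_k\|\le4\sigma$ almost everywhere on $\Omega_k$. Since $\omega\ge\mathbb E_k\eta_k+160\sigma\sqrt t$, Lemma A.3(c) yields
$$\beta(\Omega_{k+1})\le4ke^{-t}+256K^2e^{-2t}+3e^{-t}\le4(k+1)e^{-t}.$$

*Step 3: Contraction in the Frobenius norm.* Put $\Delta_k=\sup_{\Omega_k}\|\nabla\delta_k\|_{\mathrm{Fr}}$. Since $\nabla\delta_1=-M_0$, we have $\Delta_1\le\omega\sqrt p$.

Let $1\le k\le K$. The centering of the iterates gives
$$\mathbb E_k\delta_k=(\mathbb E_{k-1}-\mathbb E_k)(u_{k-1}-Z).$$
By Lemma A.3(b) and (4.4), this vector has norm at most $52\omega$. Part (a) of the lemma then gives
$$d_k\le13\Delta_k+52\omega . \tag{4.6}$$

Next,
$$H_k-H_{k-1}=\mathbb E_k\{\nabla^2f(u_k)-\nabla^2f(u_{k-1})\}+(\mathbb E_k-\mathbb E_{k-1})\nabla^2f(u_{k-1}).$$
The Hessian is $\sigma$-Lipschitz in the Frobenius norm. Part (b) therefore gives $\|H_k-H_{k-1}\|_{\mathrm{Fr}}\le\sigma d_k+52\sigma$. On $\Omega_{k+1}$ we have $\sigma\|\delta_k\|\le\sigma d_k+\omega$, and hence
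$$\|M_k-M_{k-1}\|_{\mathrm{Fr}}\le2\sigma d_k+2\omega .$$

By (4.3),
$$\nabla\delta_{k+1}=-M_k\nabla\delta_k-(M_k-M_{k-1})\nabla u_{k-1}.$$
Using (4.6) and $200\sigma\le\omega\le1/10$, we obtain
$$\Delta_{k+1}\le\omega\Delta_k+4\sigma d_k+4\omega\le\tfrac12\Delta_k+5\omega .$$
Consequently $\Delta_K\le2^{1-K}\omega\sqrt p+10\omega\le11\omega$, and $d_K\le195\,\omega$.

*Step 4: An exact solution.* Choose
$$c=c_{K-1},\qquad G=I-H_{K-1},\qquad\mathcal E=\{Z\in\mathcal C(\Omega_{K+1})\}.$$
By (4.5), $\mathbb P(\mathcal E)\ge1-e^{-\mathrm x}$. The definitions give
$$\nabla g(u_{K-1})=-\delta_K,\qquad\nabla^2g(u_{K-1})=I+M_{K-1}.$$
On $\mathcal E$ we have $\sigma\|\delta_K\|\le\sigma d_K+\omega\le2\omega$. Thus $\|\nabla^2g-I\|\le5\omega\le1/2$ on the closed ball with center $u_{K-1}$ and radius $2\|\delta_K\|$. The map $v\mapsto v-\nabla g(v)$ is a contraction of this ball into itself. Its fixed point $\upsilon^\circ$ is a strict local minimizer with the stated Hessian bound.

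Lemmas A.3(a) and A.1, together with (4.4), give
$$\mathbb E\|u_{K-1}-Z\|_\circ\mathbf 1_{\mathcal E}\le26\,\omega\,\mathbb E\|Z\|_\circ .$$
Conditioning $Z$ on its component along $v$ shows that $\|v\|_\circ\le\sqrt{\pi/2}\,\|v\|\,\mathbb E\|Z\|_\circ$ for every $v$. Therefore
$$\mathbb E\|\upsilon^\circ-u_{K-1}\|_\circ\mathbf 1_{\mathcal E}\le\sqrt{2\pi}\,d_K\,\mathbb E\|Z\|_\circ\le490\,\omega\,\mathbb E\|Z\|_\circ .$$
Adding the two estimates proves (4.2). ∎

**Remark 4.1 (The quadratic term is needed).** Let $(x,y)\in\mathbb R^n\times\mathbb R$, $R=n^{1/4}$, and
$$f(x,y)=\frac{\|x\|^2+y^2}{2}+R^2a(x)\{1-\cos(y/R)\},\qquad a(x)=\frac{1-e^{-\|x\|^2/n}}{2}.$$
This function is even, has $\nabla^2f(0)=I$, and is strongly convex for large $n$. The first three derivatives of $a$ have Frobenius norms $O(n^{-1/2})$, $O(n^{-1/2})$, and $O(n^{-1})$. Hence $\nabla^3f$ has Frobenius norm $O(n^{-1/4})$ everywhere, and $\lambda_0,\sigma=O(n^{-1/4})$.

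Take $G=0$ and any $c$. The minimizer satisfies
$$\{1+O(n^{-1/2})\}\,x=-(A_x+c_x),\qquad y+A_y=-c_y-a(x)R\sin(y/R).$$
The first equation gives $a(x)\ge0.19$ with probability tending to one, uniformly in $c$. Consider the event that $1\le|A_y|\le2$ and $A_yc_y\le0$, which has probability at least $0.13$. If $|y+A_y|\le0.1$ on both events, then $|y|\ge0.9$ and $yc_y\ge0$. The right side of the second equation then has modulus at least $0.17$ for large $n$, a contradiction. Thus $\mathbb P(|y+A_y|>0.1)\ge1/8$ for every $c$ and all large $n$.

### 4.2 A converse for cubic polynomials

For a cubic polynomial, the third derivative is constant. The distinction between $(\mathcal T_3^N)$ and $(\mathcal T_3^0)$ disappears, and the condition is necessary for each individual function.

**Theorem 4.2.** *Let*

- *$f$ be a cubic polynomial, $T=\nabla^3f$, and $\lambda_0=\mathbb E\|T[A]\|$;*
- *$c$, $G$, and $\varepsilon\le1/50$ be such that, with probability at least $0.9$, the function $g$ from (4.1) has a stationary point at which $\|\nabla^2g-I\|\le\varepsilon$.*

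*Then $\lambda_0\le5\varepsilon$.*

*Proof.* Put $N(w)=\|T[w]\|$. The set $\mathcal U=\{\|\nabla^2g-I\|\le\varepsilon\}$ is deterministic and convex, and its diameter in $N$ is at most $2\varepsilon$. The deterministic map $\Psi(u)=\nabla g(u)-A-u$ is $\varepsilon$-Lipschitz on $\mathcal U$. Extend it by Kirszbraun's theorem and let $J$ be as in Lemma A.2. Any stationary point in $\mathcal U$ equals $J(-A)$.

For an independent copy $A'$, write
$$A'-A=J(-A)-J(-A')+W .$$
By Lemma A.2, $W$ is a centered $(\sqrt2/49)$-Lipschitz function of $(A,A')$. Lemma A.1 gives $\mathbb EN(W)\le\sqrt2\lambda_0/49$. Both $J(-A)$ and $J(-A')$ lie in $\mathcal U$ with probability at least $0.81$. By Markov's inequality, with probability at least $0.71$,
$$N(A'-A)\le2\varepsilon+10\sqrt2\,\lambda_0/49 .$$
The median $\nu$ of $N(A)$ is therefore at most $\sqrt2\varepsilon+10\lambda_0/49$.

Let $\tau$ be the Euclidean Lipschitz constant of $N$. Then $N(A)\ge\tau|\langle e,A\rangle|$ for some unit vector $e$, so $\nu\ge0.67\tau$. Gaussian isoperimetry gives $\lambda_0\le\nu+\tau/\sqrt{2\pi}\le2\nu$. Hence $\lambda_0\le2\sqrt2\varepsilon+20\lambda_0/49$, and the claim follows. ∎

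**Remark 4.2 (Sharpness).** Let $f$ be cubic with $\nabla f(0)=0$, $\nabla^2f(0)=I$, and $0<\lambda_0\le1/80$. Apply Theorem 3.2 on $\Upsilon=\{N<1\}$ with $\mathcal U=\{N\le1/2\}$ and $q=20\lambda_0$. Markov's inequality gives $\alpha\le1/20$. So the smallest Hessian error attainable with probability $0.9$ lies between $\lambda_0/5$ and $40\lambda_0$, in every dimension.

For $f(\upsilon)=\sum_i(\upsilon_i^2/2+\sigma\upsilon_i^3/6)$, we have $\lambda_0\asymp\sigma\sqrt{\log(2p)}$. By Theorem 4.2, the condition $\sigma^2\log p\to0$ for a vanishing Hessian error in Theorem 4.1 cannot be weakened.

## Appendix A Technical assertions

The first lemma is Lemma 2.4 of Song (2026), who notes a related argument of Eldan (2016). We include the short proof, allowing two different dimensions.

**Lemma A.1.** *Let $Y=\Phi(\zeta)-\mathbb E\Phi(\zeta)$, where $\zeta$ is standard Gaussian in $\mathbb R^n$ and $\Phi:\mathbb R^n\to\mathbb R^p$ is $L$-Lipschitz. Then $Y$ has the law of $L(Z_++Z_-)/2$ for two possibly dependent standard Gaussian vectors $Z_\pm$. In particular, for every closed convex $B$ and every seminorm,*
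$$\mathbb P(Y\notin B)\le2\,\mathbb P(LZ\notin B),\qquad\mathbb E\|Y\|_\circ\le L\,\mathbb E\|Z\|_\circ .$$

*Proof.* By scaling, take $L=1$. Let $b_s$ be a Brownian motion in $\mathbb R^n$ and $P_s$ the heat semigroup. Itô's formula gives
$$\Phi(b_1)-\mathbb E\Phi(b_1)=\int_0^1\Gamma_s\,db_s,\qquad\Gamma_s=\nabla P_{1-s}\Phi(b_s),\quad\|\Gamma_s\|\le1 .$$
For an independent Brownian motion $b'_s$ in $\mathbb R^p$, set
$$Z_\pm=\int_0^1\Gamma_s\,db_s\pm\int_0^1(I-\Gamma_s\Gamma_s^\top)^{1/2}\,db'_s .$$
Both vectors are standard Gaussian by Lévy's characterization. The two inequalities follow from convexity. ∎

**Lemma A.2.** *Let $\Psi:\mathbb R^p\to\mathbb R^p$ be $\omega$-Lipschitz with $\omega<1$, and let $\ell=1/(1-\omega)$. Then $I+\Psi$ has an $\ell$-Lipschitz inverse $J$, and $J-I$ is $(\ell-1)$-Lipschitz. For every centered random vector $X$, the map $v\mapsto\mathbb EJ(X+v)$ is a bijection of $\mathbb R^p$.*

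*Proof.* The existence and the Lipschitz bound of $J$ follow from the contraction principle. The second claim follows from $J-I=-\Psi\circ J$ and $\omega\ell=\ell-1$.

Fix $y,y'$, and put $a=J(y)-J(y')$ and $b=y-y'-a$. Then $\|b\|\le\omega\|a\|$, and
$$\omega^2\|a+b\|^2-\|\omega^2a+b\|^2=(1-\omega^2)(\omega^2\|a\|^2-\|b\|^2)\ge0 .$$
This says that $I-(1-\omega^2)J$ is $\omega$-Lipschitz. For every $w$, the map
$$v\mapsto v-(1-\omega^2)\{\mathbb EJ(X+v)-w\}$$
is therefore a contraction. Its fixed point is the unique solution of $\mathbb EJ(X+v)=w$. ∎

The last lemma localizes the Maurey–Pisier inequality. Let $\Omega\subseteq\mathbb R^p$ be open. Write $z\sim y$ if the arc
$$z_s=z\cos s+y\sin s,\qquad0\le s\le\pi/2,$$
lies in $\Omega$. Define
$$\beta(\Omega)=\mathbb P(Z\not\sim Z'),\qquad\mathcal C(\Omega)=\{z:\mathbb P(z\sim Z')>3/4\}.$$
The set $\mathcal C(\Omega)$ is contained in $\Omega$ and increases with $\Omega$. Markov's inequality gives $\mathbb P(Z\notin\mathcal C(\Omega))\le4\beta(\Omega)$. For a function $W$, put $\mathbb E_\Omega W=\mathbb E\{W(Z)\mid Z\in\mathcal C(\Omega)\}$.

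**Lemma A.3.** *Let $\beta=\beta(\Omega)\le1/8$. Let $W$ be a locally Lipschitz map from $\mathbb R^p$ to a Euclidean space, with $\|\nabla W\|\le L$ almost everywhere on $\Omega$ for some $L>0$. Then $\mathbb E_\Omega W$ exists, and the following hold.*

*(a) For every seminorm and every $q\ge1$,*
$$\big(\mathbb E_\Omega\|W-\mathbb E_\Omega W\|_\circ^q\big)^{1/q}\le13\,S_q,\qquad S_q=\operatorname*{ess\,sup}_{z\in\Omega}\big(\mathbb E\|\nabla W(z)Z'\|_\circ^q\big)^{1/q}.$$

*(b) If $\Omega'\subseteq\Omega$ is open and $\beta(\Omega')\le1/8$, then $\|\mathbb E_{\Omega'}W-\mathbb E_\Omega W\|\le26L$.*

*(c) If $W$ is real-valued, $t\ge1$, and $a\ge\mathbb E_\Omega W+40L\sqrt t$, then*
$$\beta(\Omega\cap\{W<a\})\le\beta+16\beta^2+3e^{-t}.$$

*Proof.* Write $\mathcal C=\mathcal C(\Omega)$, so that $\mathbb P(Z\in\mathcal C)\ge1/2$. Define
$$V(z,y)=\int_0^{\pi/2}\|\nabla W(z_s)\dot z_s\|_\circ\,\mathbf 1(z_s\in\Omega)\,ds,\qquad v(z)=\mathbb EV(z,Z').$$
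For Gaussian endpoints $Z,Z'$, the vectors $z_s$ and $\dot z_s$ are independent standard Gaussians. By the Minkowski and Jensen inequalities, both $V(Z,Z')$ and $v(Z)$ have $L^q$ norm at most $\pi S_q/2$. For every $z$ and almost every $y\sim z$, the oscillation of $W$ along the arc is at most $V(z,y)$.

If $z,z'\in\mathcal C$, then $\mathbb P(z\sim Z',\ z'\sim Z')>1/2$. Integrating the triangle inequality over this event gives
$$\|W(z)-W(z')\|_\circ\le2v(z)+2v(z').$$
For the Euclidean norm, this proves that $W$ is integrable on $\mathcal C$. By Jensen's inequality, the left side in (a) is at most $4(\mathbb E_\Omega v^q)^{1/q}\le4\pi S_q$. This proves (a).

For a unit vector $e$, the inclusion $\mathcal C(\Omega')\subseteq\mathcal C$ and part (a) give
$$|\langle e,\mathbb E_{\Omega'}W-\mathbb E_\Omega W\rangle|\le2\,\mathbb E_\Omega|\langle e,W-\mathbb E_\Omega W\rangle|\le26L .$$
This proves (b).

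For (c), take $q=t$, so that $S_q\le L\sqrt t$. By (a) and Markov's inequality, the event
$$\{Z\in\mathcal C,\ \ |W(Z)-\mathbb E_\Omega W|>13eL\sqrt t\}$$
has probability at most $e^{-t}$. The same bound holds with $Z'$ in place of $Z$, and for the event $\{V(Z,Z')>\pi eL\sqrt t/2\}$. By independence, both endpoints lie outside $\mathcal C$ with probability at most $16\beta^2$. Outside these four events, almost every arc contained in $\Omega$ satisfies
$$W\le\mathbb E_\Omega W+(13+\pi/2)eL\sqrt t<a$$
along its whole length. This proves (c). ∎

## Conclusion

For Gaussian perturbations, the restriction on the Euclidean length of the Newton correction can be traded for deterministic counterterms. If the third derivative is small in the direction of the noise uniformly over the base point, a linear term suffices, and the optimal threshold is $1/4$. If it is small only at each base point separately, a quadratic term is needed as well.

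The counterterms depend on $f$ and $\upsilon^*$. In a statistical model, they identify the source of the critical dimension but do not by themselves define an estimator. We do not know whether the $\log\log p$ term in Theorem 4.1 can be removed.
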